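# The Price of Unverifiable Gradients: Payment Complexity of Distributed SGD with Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants to minimize a convex population loss with the help of strategic agents. Each agent privately chooses a costly minibatch size and may report anything, including a fabricated gradient. The server can reward agents but cannot fine them. We determine the least total reward that buys accuracy $\varepsilon$. With verifiable minibatches it is of order $\varepsilon^{-2}$. Without verification, if the gradient noise has a bounded $p$-th moment, it is $\Theta(\varepsilon^{-3})$ for $p>3$ and $\Theta(\varepsilon^{-2p/(p-1)})$ for $2\le p<3$. In particular, it is $\Theta(\varepsilon^{-4})$ under bounded variance. Strong convexity halves these exponents. The bounds are dimension-free and also match in the agents' cost function, which identifies the minibatch size the server should aim for. The lower bound covers every mechanism, even one that knows the agents' prior and pays according to the true data distribution. The matching mechanism does not know the prior. It has an accurate equilibrium without any trusted data, and one trusted minibatch makes all of its equilibria accurate.

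## I. Introduction

In federated learning, a server (she) trains a model on gradients supplied by agents (each of them he). The agents bear the cost of collecting data, and the server cannot see how much they collected. The resource she spends is therefore money, and the counterpart of oracle complexity [2] is the total reward needed to reach a given accuracy.

Akbay and Tepedelenlioglu [1] modeled this situation as a game in which agents choose minibatch sizes. Their output agreement reward induces any requested size while paying only its cost. It uses the exact gradient variance, it can be negative, and it presumes that agents submit the gradients they computed. They left open which minibatch sizes minimize the total reward for an accuracy target.

We study this question over all mechanisms, for agents who can also misreport and who cannot be fined. Let $h(\nu)$ be the cost of a minibatch of size $\nu$, and let the gradient noise have a bounded $p$-th moment. The answer is as follows.

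| | Verifiable, noise-dominated | Unverifiable, $p>3$ | Unverifiable, $2\le p<3$ |
|---|---|---|---|
| Total reward, convex | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2p/(p-1)}$ |
| Total reward, strongly convex | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-p/(p-1)}$ |
| Best $\nu$ minimizes | $h(\nu)/\nu$ | $h(\nu)/\nu^{3/2}$ | $h(\nu)/\nu^{2}$ |

Thus the variance governs the number of samples, but the price of those samples has a phase transition at the third moment.

Our mechanism does not try to make individual reports truthful. It pays each member of a committee for correcting the committee's average toward that of a smaller committee. In equilibrium the average is nearly unbiased, whatever the agents believe. Large gradients are bought rarely and at high stakes, and small ones often and at low stakes.

### A. Related Work

Quadratic peer payments that induce effort without leaving rent appear in [3], for truthful reports and payments of either sign. The mechanisms in [4], [5], [6] deter manipulations such as rescaling gradients and adding noise. Costly sampling with arbitrary misreports is treated in [7] for normal means, where agents are rewarded with data. For general distributions, [8] makes truthful data sharing an exact equilibrium when the prior is known and an approximate one otherwise. To our knowledge, no earlier work determines the minimax total reward for stochastic optimization.

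The closest work on the cost of unverifiable information is by Azrieli [9], who finds least costly contracts for experts who monitor each other, with binary states and signals. Saig et al. [10] show that the minimum budget of a two-action contract is a cost difference divided by a total variation distance. Lemma 1 below is an argument of the same kind. Our main contribution is that the resulting bound can be attained for every prior and dimension by a mechanism that does not know the prior.

The construction uses several known ideas. Supervision hierarchies with little trusted work appear in [11], chains of peer monitoring in [12], and infinite chains of guardians in [13]. Rewards that subtract one agreement score from another go back at least to [14]. Sampling the terms of a telescoping sum at different rates is multilevel Monte Carlo [15].

### B. Notational Conventions

The Euclidean norm is $\|\cdot\|$, and $[x]_r$ is the projection of $x$ on the ball of radius $r$ about the origin. For a random vector, $\|X\|_{L^2}^2=\mathbb E\|X\|^2$ and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$. We write $\asymp$ for equality up to a factor $C_p$. All spaces are standard Borel and all maps are measurable.

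## II. System Model

Let $\Theta\subset\mathbb R^d$ be compact and convex. For a data distribution $\mathcal D$, the population loss is $L(\theta)=\mathbb E_{Z\sim\mathcal D}\,\ell(\theta;Z)$, and $\theta^*$ is a minimizer over $\Theta$.

**Assumption 1.** There are $G,\sigma>0$ and $p\ge2$ such that, for all $\theta\in\Theta$,
$$\nabla L(\theta)=\mathbb E\,\nabla\ell(\theta;Z),\qquad\|\nabla L(\theta)\|\le G,\qquad\mathbb E\|\nabla\ell(\theta;Z)-\nabla L(\theta)\|^p\le\sigma^p .$$
In case (C), $L$ is convex and $\Theta$ has diameter at most $\Delta$. In case (SC), $L$ is $\lambda$-strongly convex.

An *instance* consists of $\Theta$, $\ell$, and a prior $\pi$ on distributions that satisfy Assumption 1. Nature draws $\mathcal D\sim\pi$ once. The agents know $\pi$ but not $\mathcal D$.

**Assumption 2.** A minibatch of size $S\in\{0,\dots,n\}$ costs $h(S)$, where $h(0)=0$ and $h(S)>0$ for $S\ge1$.

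There are countably many agents, and each takes part at most once, as is typical of cross-device learning. The server knows $\Theta,\ell,h$ and the constants in Assumption 1. She commits to a *mechanism* of the following form.

1. She invites agents one after another. Whom she invites, and what the invitation says, may depend on earlier reports and on her private randomness.
2. An invited agent $k$ sees his invitation and chooses $S_k$. He draws $S_k$ independent points from $\mathcal D$ and sends any report. He may randomize, and silence counts as a report.
3. After almost surely finitely many invitations, she outputs $\hat\theta\in\Theta$ and pays rewards $R_k\ge0$.

## III. Problem Formulation

Fabrication defeats output agreement. With $K$ agents, requested size $\nu$, and single-sample variance $\sigma_t^2$, the reward of [1] is
$$h(\nu)+h'(\nu)\Big(\frac{\nu K}{K-1}-\frac{\nu^2}{\sigma_t^2}\|X_k-\widehat m_{-k}\|^2\Big),$$
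where $X_k$ is the agent's report and $\widehat m_{-k}$ is the average of the other reports. Let $m_t$ be the population gradient, and suppose the others cooperate. An agent who draws nothing and reports zero expects
$$h(\nu)+\nu h'(\nu)\big(1-\nu\|m_t\|^2/\sigma_t^2\big).$$
Once $\|m_t\|^2\le\sigma_t^2/\nu$, he collects at least the cooperative reward for free. This condition holds near an interior optimum, which is where the server needs data most.

**Definition 1.** A strategy profile is an *equilibrium* if no agent $k$ can increase $\mathbb E[R_k-h(S_k)]$ by changing his strategy. It is *$\varepsilon$-accurate* if $\mathbb E[L(\hat\theta)-L(\theta^*)]\le\varepsilon$. Its *payment* is $\mathbb E\sum_kR_k$. All expectations include the draw of $\mathcal D$.

We define payment complexity twice, under favorable and unfavorable conditions for the server.

**Definition 2.** Fix $h$, $n$, and the constants in Assumption 1.

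- $\underline P(\varepsilon)$ is the supremum over instances of the infimum of the payment over mechanisms and their $\varepsilon$-accurate equilibria. The mechanism may depend on $\pi$, and its rewards may also depend on $\mathcal D$ itself.
- $\overline P(\varepsilon)$ is the infimum of the numbers $P$ with the following property. For each $(\Theta,\ell)$ there is one mechanism such that, for every $\pi$, an equilibrium exists and all equilibria are $\varepsilon$-accurate with payment at most $P$. Its rewards may use one trusted minibatch of at most $n$ points.

In both cases the side information affects only rewards, never invitations or the output. A server who knows $\mathcal D$ can simulate a trusted minibatch, so $\underline P\le\overline P$. To treat both cases of Assumption 1 together, put
$$\delta=\varepsilon/\Delta\ \text{ in case (C)},\qquad\delta=\sqrt{\lambda\varepsilon}\ \text{ in case (SC)}.$$

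The first result says that an agent whose data are only weakly informative must be paid far more than his cost.

**Lemma 1.** Let $\pi$ be uniform on two distinct distributions $\mathcal D_0,\mathcal D_1$ on a finite set. Let $\tau(\nu)$ be the total variation distance between their $\nu$-fold products. In every equilibrium of every mechanism, even with rewards that depend on $\mathcal D$,
$$\mathbb E R_k\ge\mathbb E\Big[\frac{h(S_k)}{\tau(S_k)};\ S_k\ge1\Big].$$

**Theorem 1.** If $\delta\le\min\{G,\sigma\}/32$, then, already for $d=1$,
$$\underline P(\varepsilon)\ge\frac1C\max\Big\{\Big(\frac\sigma\delta\Big)^3\min_{1\le\nu\le n}\frac{h(\nu)}{\nu^{3/2}},\ \Big(\frac\sigma\delta\Big)^{\frac{2p}{p-1}}\min_{1\le\nu\le n}\frac{h(\nu)}{\nu^2}\Big\}.$$

The proofs are in Appendices A and B.

## IV. Reward Mechanism Design

Fix a target minibatch size $\nu\in\{1,\dots,n\}$ and a number of rounds $T$. We first show how to buy the mean of a bounded statistic, and then assemble gradients from such statistics.

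### A. A Ladder of Committees

A *ladder* has a tolerance $\gamma\in(0,1]$, a size $K=2^I\ge4$, and a base $i_0\in\{0,-1,-2,\dots\}\cup\{-\infty\}$.

In round $t$ it is given a *feature* $\psi_t$, which maps minibatches of size $\nu$ to the unit ball of $\mathbb R^d$. The feature is determined by the public history $H$, which consists of all earlier ladder outputs and hence determines the iterates. Reports lie in the compact convex set
$$\mathcal M=\{(x,y)\in\mathbb R^d\times\mathbb R:\ \|x\|^2\le y\le1\}.$$
Anything else, including silence, is read as $0$. Every $M=(x,y)\in\mathcal M$ satisfies $\|M\|^2\le2y\le2$. The *cooperative report* is $(\psi_t,\|\psi_t\|^2)$, evaluated on a minibatch of size $\nu$. Its last coordinate will let us control the variance of strategic reports.

The ladder has rungs $i_0<i\le I$, with parameters
$$\beta_i=\frac{\gamma^2}7\,2^{(i-I)/4},\qquad B_i=\frac{4h(\nu)}{\beta_i},\qquad K_i=\max\{2^i,2\}.$$
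Note that $\sum_{i\le I}\beta_i\le\gamma^2$. In each round, rung $i$ has a new *pool* of $Q_i=K_i+\lceil8/\beta_i\rceil$ agents. The server secretly draws from it a uniformly random *committee* of $K_i$ agents. Most of them are never invited.

**Estimation.** In every round, each member of the top committee is *called* independently with probability $1/T$. Called agents are invited and report $M_k=(x_k,y_k)$. The ladder outputs
$$\widehat\psi_t=\frac TK\sum_{k\text{ called}}x_k .$$

**Audit.** One secret round is drawn uniformly from $\{1,\dots,T\}$. In that round, rungs $1,\dots,I$ are *convened*, which means that their committees are invited. Each rung $i$ with $i_0\le i\le0$ is convened with probability $1/2$ if rung $i+1$ is, and otherwise it is not.

When $i_0$ is finite, rung $i_0$ is the server herself, and its report is the cooperative report on her trusted minibatch. When $i_0=-\infty$, no trusted data are used, and the audit still ends almost surely.

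An invitation consists of $H$ alone. An agent knows his pool, but not whether he was called or convened.

**Rewards.** If rungs $i$ and $i-1$ are both convened, each member $k$ of the committee at rung $i$ is *scored* and receives
$$R_k=\frac{B_i}{\kappa_i}\Big(\langle M_k,W_k\rangle+\sqrt2\,\|W_k\|\Big),\qquad W_k=\overline M_{i-1}-\overline M_{i,-k}.\tag{1}$$
Here $\overline M_{i-1}$ is the average report at rung $i-1$, and $\overline M_{i,-k}$ is the average report of the other members of his own committee. The number $\kappa_i$ is the probability that an invited member is scored. It equals $T/(2T-1)$ for $i=I$, $1$ for $1<i<I$, and $1/2$ for $i\le1$. All other rewards are zero.

By Cauchy–Schwarz, $R_k\ge0$. The term $\sqrt2\|W_k\|$ that ensures this does not depend on $M_k$. It is also cheap, because averages of large committees nearly agree.

Let $\mathcal F$ be the $\sigma$-field generated by $(\mathcal D,H)$. Let $\mu$ be the conditional mean of the cooperative report given $\mathcal F$. For any pool member $k$, let $M_k$ be the report he would send if invited, and put $f_k=\mathbb E[M_k\mid\mathcal F]$. Let $\bar f_i$ be the average of $f_k$ over the pool of rung $i$.

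We will run finitely many ladders, with disjoint pools and independent random choices. An equilibrium is *calibrated* if $\|\bar f_i-\mu\|_{L^2}\le\gamma$ for every ladder, round and rung.

**Lemma 2.** For every prior, a calibrated equilibrium exists. If $i_0$ is finite, every equilibrium is calibrated. One trusted minibatch can serve all ladders and rounds.

**Lemma 3.** Consider a ladder in a calibrated equilibrium. Suppose $\mathbb E\|\psi_t\|^2\le v$ for all $t$, where $\psi_t$ is evaluated on a fresh minibatch. Then, in every round,
$$\big\|\mathbb E[\widehat\psi_t-\psi_t\mid\mathcal F]\big\|_{L^2}\le\gamma,\qquad\mathbb E\,\mathbb V[\widehat\psi_t\mid\mathcal F]\le\frac TK(v+\gamma).$$
The ladder's payment over all $T$ rounds is at most
$$C\,h(\nu)\Big(\frac K\gamma+\frac{\sqrt{K(v+\gamma)}}{\gamma^2}\Big).\tag{2}$$

The proofs are in Appendices C and D. For $K$ of order $(v+\gamma)/\gamma^2$, the bound (2) is of order $h(\nu)(v+\gamma)/\gamma^3$. A component of the gradient with magnitude $r$ and frequency $v$ needs tolerance $\gamma\approx\delta/r$. Its price therefore scales with $vr^3$, which is how the third moment enters.

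### B. SGD with Layered Gradients

If $p>4$, replace $p$ by $4$, which preserves Assumption 1. Define
$$s=\frac\sigma{\sqrt\nu},\qquad u=\sigma\nu^{\frac1p-1}\le s,\qquad T=\Big\lceil\frac{G^2}{\delta^2}\Big\rceil,$$
and suppose $\delta\le s$. Let $r_{-1}=0$ and $r_j=2^js$ for $j\ge0$. Let $J\ge0$ be the least index with
$$r_J\ge\bar r:=\max\big\{4G,\ s(s/\delta)^{1/3},\ u(u/\delta)^{1/(p-1)}\big\}.\tag{3}$$
For $0\le j\le J$, put
$$q_j=\Big(\frac s{r_j}\Big)^4+\Big(\frac u{r_j}\Big)^p,\qquad A_j=q_j\Big(\frac{r_j}\delta\Big)^3+\Big(\frac{r_j}\delta\Big)^2,\qquad w_j=\frac{A_j^{1/4}}{\sum_{l=0}^JA_l^{1/4}}.$$
Ladder $j$ has tolerance $\gamma_j=w_j\delta/r_j$. Its size is the least power of two that is at least $4(q_j+\gamma_j)/\gamma_j^2$.

Start from any $\theta_0\in\Theta$. In round $t$, let $X$ denote the average of $\nabla\ell(\theta_{t-1};\cdot)$ over a minibatch of size $\nu$. The round has three steps.

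1. *Center.* If $G\le s$, set $c_t=0$. Otherwise use one more ladder, with feature $[X]_{2G}/(2G)$, tolerance $\gamma_*=s^2/(16G^2)$, and size the least power of two that is at least $T/\gamma_*^2$. From its output $\widehat\psi_{*,t}$, set $c_t=[2G\widehat\psi_{*,t}]_G$.

2. *Layers.* Run ladders $0,\dots,J$ on the same public history, with features
$$\psi_{j,t}=\frac{[X-c_t]_{r_j}-[X-c_t]_{r_{j-1}}}{r_j}.$$

3. *Update.* Set $\widehat m_t=c_t+\sum_jr_j\widehat\psi_{j,t}$, and let $\theta_t$ be the projection of $\theta_{t-1}-\eta_t\widehat m_t$ on $\Theta$.

In case (C), take $\eta_t=\Delta/(T\delta)$ and output the average of $\theta_0,\dots,\theta_{T-1}$. In case (SC), take $\eta_t=4/(\lambda(t+1))$ and give $\theta_{t-1}$ weight proportional to $t$ in this average.

**Theorem 2.** Let $\delta\le\sigma/\sqrt\nu$, and run this mechanism with target $\varepsilon/C$ for a suitable absolute constant $C$. For every instance and every base $i_0$, it has an $\varepsilon$-accurate equilibrium whose payment, for $p\ne3$, is at most
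$$C_p\,h(\nu)\left[\frac1{\nu^{3/2}}\Big(\frac\sigma\delta\Big)^3+\frac1{\nu^2}\Big(\frac\sigma\delta\Big)^{\frac{2p}{p-1}}+\Big(\frac{G\sqrt\nu}\sigma\Big)^6\Big(\frac G\delta\Big)^2\right].\tag{4}$$
For $p=3$, the second term is multiplied by $\log^4(2+(G+\sigma)/\delta)$. If $i_0$ is finite, every equilibrium has both properties.

The proof is in Appendix E. The bound does not depend on $d$ or $i_0$. By lowering the base, the server can make the probability of ever reading the trusted minibatch as small as she likes. At $i_0=-\infty$ she needs no trusted data, but then reporting zero without sampling is also an equilibrium.

## V. Payment Complexity and the Minibatch Size

The last term of (4) is of lower order as $\varepsilon\to0$. It is also at most the first term whenever $G\le\sigma/\sqrt\nu$. Since $2p/(p-1)>3$ exactly when $p<3$, Theorems 1 and 2 give the following.

**Corollary 1.** For every cost function $h$ and all sufficiently small $\varepsilon$,
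$$\underline P(\varepsilon)\asymp\overline P(\varepsilon)\asymp
\begin{cases}(\sigma/\delta)^3\,\min_{\nu}h(\nu)/\nu^{3/2},&p>3,\\[3pt](\sigma/\delta)^{2p/(p-1)}\,\min_{\nu}h(\nu)/\nu^2,&2\le p<3.\end{cases}$$

So a constant target size is optimal up to a constant factor, even against adaptive schedules. In the worst case, knowing the prior, observing $\mathcal D$ afterwards, and selecting the equilibrium together save only a constant factor.

**Affine costs.** Let $h(\nu)=h_0+h_1\nu$ for $\nu\ge1$, with $h_0,h_1\ge0$. This includes the cost used in the experiments of [1]. Both minima are attained at $\nu=n$, and for $p\neq3$ the two theorems match throughout the range $32\delta\le G\le\sigma/\sqrt n$.

In this range, ordinary minibatch SGD uses order $N=\sigma^2/(n\delta^2)$ obedient agents, at a cost of order $h(n)N$. Strategic agents cost order
$$h(n)N^{3/2}\ \text{ if }p>3,\qquad h(n)N^2\ \text{ if }p=2.$$
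These orders are unchanged if agents can be invited repeatedly and sample adaptively, with at most $n$ points each in total (Appendix B).

**Superlinear costs.** Let $h(\nu)=\nu^\alpha$ with $1<\alpha<3/2$. Verifiable data are cheapest one point at a time. Unverifiable data are cheapest in minibatches of size $n$. For small $\varepsilon$, restricting agents to single points overpays by order $n^{3/2-\alpha}$ when $p>3$, and by order $n^{2-\alpha}$ when $p<3$.

## VI. Conclusion

We determined the minimax total reward for convex and strongly convex learning from agents who can shirk and fabricate. It exceeds the cost of the data by a polynomial factor, and its exponent changes at the third moment of the noise. A prior-free ladder of committees attains it.

The result assumes risk-neutral agents who do not collude. As usual in minimax theory, the hardest prior depends on $\varepsilon$. A polylogarithmic gap remains at $p=3$. Nonconvex losses and forward-looking agents with unlimited data remain open.

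## Appendix A. Proof of Lemma 1

We may assume $\mathbb ER_k<\infty$. Condition on agent $k$ being invited, on his invitation, and on his private randomness. His strategy then specifies a size $S$ and a report $x(z)$ for each minibatch $z$ of that size. Suppose $S\ge1$.

For $b\in\{0,1\}$, let $V_b(z)\ge0$ be his posterior probability of $\mathcal D_b$, multiplied by his expected reward under $\mathcal D_b$ from sending $x(z)$. Given $\mathcal D$, his data affect the rest of the game only through his report. His conditional expected reward is therefore
$$\rho=\sum_z\mathcal D_0^S(z)V_0(z)+\sum_z\mathcal D_1^S(z)V_1(z).$$

Put $U=\max_z\,(V_0(z)+V_1(z))$. He can obtain $U$ at no cost by sending $x(z)$ for a maximizing $z$. In equilibrium, then, $U\le\rho-h(S)$ almost surely. On the other hand, since $0\le V_1\le U$,
$$\rho=\sum_z\mathcal D_0^S(z)\big(V_0(z)+V_1(z)\big)+\sum_z\big(\mathcal D_1^S(z)-\mathcal D_0^S(z)\big)V_1(z)\le U+\tau(S)U.$$
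Hence $h(S)\le\tau(S)U\le\tau(S)\rho$. Divide by $\tau(S)$ and take expectations. ∎

## Appendix B. Proof of Theorem 1

Put $a=8\delta$. Let $\pi$ be uniform on two finitely supported distributions $\mathcal D_0,\mathcal D_1$ on $\mathbb R$, with means $-a$ and $a$.

- In case (C), take $\ell(\theta;z)=z\theta$ on $[-\Delta/2,\Delta/2]$.
- In case (SC), take $\ell(\theta;z)=\lambda\theta^2/2+z\theta$ on $[-a/\lambda,a/\lambda]$.

In both cases $|\nabla L|\le2a\le G$, and the gradient noise is $Z-\mathbb EZ$.

**Number of samples.** The excess loss is at least $4\varepsilon$ if $\hat\theta\le0$ under $\mathcal D_0$, or if $\hat\theta>0$ under $\mathcal D_1$. An $\varepsilon$-accurate equilibrium thus has
$$\mathbb P_0(\hat\theta>0)-\mathbb P_1(\hat\theta>0)\ge\tfrac12.$$
The server and agents together form a randomized sequential test that reads $\sum_kS_k$ independent points. Write $\mathrm{KL}$ for the Kullback–Leibler divergence $\mathrm{KL}(\mathcal D_0\|\mathcal D_1)$. Wald's identity, data processing and Pinsker's inequality give $\mathrm{KL}\cdot\mathbb E_0\sum_kS_k\ge1/2$. Hence $\mathbb E\sum_kS_k\ge1/(4\,\mathrm{KL})$, and Lemma 1 yields
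$$\mathbb E\sum_kR_k\ge\frac1{4\,\mathrm{KL}}\,\min_{1\le\nu\le n}\frac{h(\nu)}{\nu\,\tau(\nu)}.\tag{B.1}$$
We apply this to two pairs. Put $\zeta=2a/\sigma=16\delta/\sigma\le1/2$.

**Weak signals.** Let both distributions be supported on $\{\pm\sigma/2\}$, with probabilities $(1\pm\zeta)/2$ arranged to give the required means. The noise is bounded by $\sigma$. Moreover,
$$\mathrm{KL}=\zeta\log\frac{1+\zeta}{1-\zeta}\le4\zeta^2,\qquad\tau(\nu)\le\sqrt{\nu\,\mathrm{KL}/2}\le\zeta\sqrt{2\nu}.$$
Then (B.1) gives the first bound.

**Rare signals.** Put $q=\zeta^{p/(p-1)}\le1/2$. Under $\mathcal D_0$, let $Z=-a$. Under $\mathcal D_1$, let $Z=-a+2a/q$ with probability $q$, and $Z=-a$ otherwise. The $p$-th central moment is at most
$$(2a/q)^p\big(q(1-q)^p+(1-q)q^p\big)\le(2a)^pq^{1-p}=\sigma^p.$$
Here $\mathrm{KL}=-\log(1-q)\le2q$ and $\tau(\nu)\le\nu q$. Then (B.1) gives the second bound. ∎

**Repeated invitations.** Suppose an agent may act many times, drawing at most $n$ points in total. In Appendix A, condition only on his private randomness. Let $z$ be a list of $n$ points, and let $x(z)$ be his entire behavior when his draws are read from that list. He can follow $x(z)$ for an invented list at no cost, so the same proof bounds his expected cost by $\tau(n)\mathbb ER_k$.

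For affine $h$, each point costs at least $h(n)/n$. The payment is thus at least $h(n)/(4n\,\tau(n)\,\mathrm{KL})$, which gives the same two bounds.

## Appendix C. Proof of Lemma 2

Give every agent his data and private randomness in advance, so that $M_k$ is defined whether or not he is invited. Fix a ladder and a round.

Ladder outputs use only the reports of called agents, and invitations do not reveal audits. So $H$ is a function of earlier agents' data and randomness and of earlier committees and calls. It does not involve any audit choice or the trusted minibatch. This has two consequences.

- Given $\mathcal F$, the reports of the current pool members and of the server are independent.
- The current committees and calls, and the audit choices, are independent of $\mathcal F$ and these reports jointly.

In this appendix, inner products and norms are those of $L^2(\mathcal F;\mathbb R^{d+1})$.

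**Utilities.** Let $k$ belong to the pool of rung $i$, and let $\chi_k$ be his expected cost if invited. Let $\bar f_{i,-k}$ be the pool average without him. If $i_0$ is finite, put $\bar f_{i_0}=\mu$. By (1) and the independence above, his expected utility given that he is invited is
$$B_i\langle f_k,\ \bar f_{i-1}-\bar f_{i,-k}\rangle-\chi_k\tag{C.1}$$
plus a term that does not depend on his strategy. Later play does not affect his reward.

**Every equilibrium is calibrated when $i_0$ is finite.** Cooperation gives $(f_k,\chi_k)=(\mu,h(\nu))$. Since this deviation is not profitable,
$$\langle\mu-f_k,\ \bar f_{i-1}-\bar f_{i,-k}\rangle\le h(\nu)/B_i=\beta_i/4.$$
Substitute $\bar f_{i,-k}=\bar f_i-(f_k-\bar f_i)/(Q_i-1)$ and average over the pool. The average of $\|f_k-\bar f_i\|^2$ is at most $2$, so
$$\langle\mu-\bar f_i,\ \bar f_{i-1}-\bar f_i\rangle\le\frac{\beta_i}4+\frac2{Q_i-1}\le\frac{\beta_i}2.$$
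Twice the left side equals $\|\bar f_i-\mu\|^2+\|\bar f_i-\bar f_{i-1}\|^2-\|\bar f_{i-1}-\mu\|^2$. Therefore
$$\|\bar f_i-\mu\|^2\le\|\bar f_{i-1}-\mu\|^2+\beta_i.\tag{C.2}$$
Summing from the base gives $\|\bar f_i-\mu\|^2\le\gamma^2$.

**Existence.** We construct strategies in chronological order. Earlier strategies fix the law of $(\mathcal D,H)$. By (C.1), it suffices to find an equilibrium among the current pools.

Let $\mathcal A$ be the set of pairs $(f,\chi)$ that one agent can produce. To a strategy associate, for $0\le S\le n$,
$$\alpha_S=\mathbb P(S_k=S\mid H),\qquad\phi_S=\mathbb E\big[\mathbf 1\{S_k=S\}M_k\mid H,Z_1,\dots,Z_S\big],$$
where $Z_1,\dots,Z_n$ are his data. These satisfy $\alpha_S\ge0$, $\sum_S\alpha_S=1$ and $\phi_S\in\alpha_S\mathcal M$. Conversely, any such family is realized by choosing $S$ with probability $\alpha_S$ and reporting $\phi_S/\alpha_S$.

These families form a closed, bounded, convex subset of a product of $L^2$ spaces. The map to $f=\sum_S\mathbb E[\phi_S\mid\mathcal F]$ and $\chi=\sum_Sh(S)\,\mathbb E\alpha_S$ is linear and continuous. Hence $\mathcal A$ is convex and weakly compact.

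For $g\in L^2(\mathcal F;\mathbb R^{d+1})$, let $(f,\chi)$ minimize $\frac{B_i}2\|f-g\|^2+\chi$ over $\mathcal A$, and write $\Pi_i(g)=f$. The minimizer exists by weak compactness, and $f$ is unique by strict convexity. This is a proximal map in the sense of [16]. Its first-order condition is
$$B_i\langle f',g-f\rangle-\chi'\le B_i\langle f,g-f\rangle-\chi\qquad\text{for all }(f',\chi')\in\mathcal A.\tag{C.3}$$
Compare this with (C.1). If $\bar f_i=\Pi_i(\bar f_{i-1})$ at every rung, and all members of each pool use the corresponding minimizer, then everyone is best responding.

For finite $i_0$, take $\bar f_i=g_i^{(i_0)}$, where
$$g_i^{(l)}=\Pi_i\circ\dots\circ\Pi_{l+1}(\mu).$$
This is an equilibrium, so (C.2) gives $\|g_i^{(l)}-\mu\|\le\gamma$ for every finite base $l$.

Now let $i_0=-\infty$. Adding (C.3) for two inputs $g,g'$ with outputs $f,f'$ gives $\|f-f'\|^2\le\langle f-f',g-g'\rangle$, so $\Pi_i$ is nonexpansive. Comparing the minimizer with $(\mu,h(\nu))\in\mathcal A$ gives $\|\Pi_l(\mu)-\mu\|^2\le2h(\nu)/B_l\le\beta_l$. Thus
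$$\|g_i^{(l-1)}-g_i^{(l)}\|\le\sqrt{\beta_l}.$$
The right side is summable as $l\to-\infty$, so $g_i^{(l)}$ converges to some $\bar f_i$. By continuity, $\bar f_i=\Pi_i(\bar f_{i-1})$ and $\|\bar f_i-\mu\|\le\gamma$. This is a calibrated equilibrium. ∎

## Appendix D. Proof of Lemma 3

We use an elementary fact. Let $Y_1,\dots,Y_Q$ be independent random vectors. Let $\overline Y$ be their average over an independent, uniformly random subset of size $b$. Then
$$\mathbb V[\overline Y]\le\frac1b\cdot\frac1Q\sum_k\mathbb E\|Y_k\|^2.\tag{D.1}$$
Indeed, put $e_k=\mathbb EY_k-\mathbb E\overline Y$, so that $\sum_ke_k=0$. The cross terms in the variance are a nonnegative multiple of $\sum_{k\ne l}\langle e_k,e_l\rangle=-\sum_k\|e_k\|^2\le0$. The diagonal terms are at most the right side of (D.1).

Apply calibration to the last coordinate. In every pool, the average of $\mathbb Ey_k$ is at most $v+\gamma$. So the pool averages of $\mathbb E\|x_k\|^2$ and $\mathbb E\|M_k\|^2$ are at most $v+\gamma$ and $2(v+\gamma)$, respectively.

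**Estimate.** The vector $\mathbb E[\widehat\psi_t\mid\mathcal F]$ consists of the first $d$ coordinates of $\bar f_I$, which gives the bias bound. For the variance, apply (D.1) given $\mathcal F$ with $b=K$. Take $Y_k=Tx_k$ with probability $1/T$, and $Y_k=0$ otherwise, so that $\mathbb E\|Y_k\|^2=T\,\mathbb E\|x_k\|^2$.

**Payment.** Condition on the audit round and on rung $i$ being scored. Let $k$ be a uniformly random member of its committee. Each of $\overline M_{i,-k}$ and $\overline M_{i-1}$ averages a uniformly random subset of its pool, of size at least $2^{i-1}$. This also covers the server, viewed as a pool of one, since $i_0\le0$. Calibration and (D.1) bound the expected distance of each average from $\mu$ by $\gamma+2\sqrt{(v+\gamma)/2^i}$. Hence
$$\mathbb E\|W_k\|\le2\gamma+4\sqrt{(v+\gamma)/2^i}.$$

Since $\kappa_i\ge1/2$, we have $R_k\le4\sqrt2B_i\|W_k\|$. The expected number of agents convened at rung $i$ is $2^i$, also for $i\le0$. The payment is therefore at most
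$$\frac{Ch(\nu)}{\gamma^2}\sum_{i\le I}2^{(I-i)/4}\Big(2^i\gamma+\sqrt{2^i(v+\gamma)}\Big).$$
Both series are geometric and dominated by the term $i=I$. This gives (2). ∎

## Appendix E. Proof of Theorem 2

By Lemma 2, it suffices to analyze a calibrated equilibrium. We show that target $\varepsilon$ gives excess loss $C\varepsilon$ and payment (4). Rescaling the target then proves the theorem.

We may assume $p\le4$, because for $p>3$ the second term of (4) is at most the first. Write $m_t=\nabla L(\theta_{t-1})$. The bracket in (4) equals
$$(s/\delta)^3+(u/\delta)^{2p/(p-1)}+(G/s)^6(G/\delta)^2.$$

**Step 1: tails of a minibatch gradient.** We prove the following inequality of Fuk–Nagaev type [17]. For all $r>0$,
$$\mathbb P(\|X-m_t\|>r\mid\mathcal F)\le C\big((s/r)^4+(u/r)^p\big).\tag{E.1}$$
This is trivial for $r<2s$, so let $r\ge2s$. Work conditionally on $\mathcal F$. Write $X-m_t=\nu^{-1}\sum_l\xi_l$ with independent centered terms, and let $\xi_l'=\xi_l\mathbf 1\{\|\xi_l\|\le\nu r\}$.

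The probability that some $\xi_l'\ne\xi_l$ is at most $\nu\sigma^p/(\nu r)^p=(u/r)^p$. Also, $\|\mathbb E\xi_l'\|\le\sigma^2/(\nu r)\le r/2$. Expanding the fourth power gives
$$\mathbb E\Big\|\sum_l(\xi_l'-\mathbb E\xi_l')\Big\|^4\le16\nu(\nu r)^{4-p}\sigma^p+3\nu^2\sigma^4.$$
Markov's inequality at level $\nu r/2$ proves (E.1).

**Step 2: the center.** We claim that
$$\|c_t-m_t\|\le2G,\qquad\mathbb E\|c_t-m_t\|^4\le s^4.\tag{E.2}$$
The first bound holds because both vectors have norm at most $G$. The second is immediate if $G\le s$.

Suppose $G>s$. Clipping $X$ at radius $2G$ moves it by at most
$$(\|X-m_t\|-G)_+\le\|X-m_t\|^2/(4G).$$
So clipping moves its conditional mean by at most $s^2/(4G)$. By Lemma 3 with $v=1$, the $L^2$ distance from $2G\widehat\psi_{*,t}$ to the clipped mean is at most $2G\sqrt3\,\gamma_*\le s^2/(4G)$. Projection on the ball of radius $G$ does not increase the distance to $m_t$. Hence $\mathbb E\|c_t-m_t\|^2\le s^4/(4G^2)$, and (E.2) follows.

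By (2), this ladder's payment is at most
$$Ch(\nu)T/\gamma_*^3\le Ch(\nu)(G/s)^6(G/\delta)^2.$$

**Step 3: the gradient estimate.** From now on $\mathcal F$ refers to the history after centering, so $c_t$ is $\mathcal F$-measurable. We have $\|\psi_{j,t}\|\le\mathbf 1\{\|X-c_t\|>r_{j-1}\}$. For $j\ge1$, (E.1) and (E.2) give
$$\mathbb E\|\psi_{j,t}\|^2\le\mathbb P(\|X-m_t\|>r_j/4)+\mathbb P(\|c_t-m_t\|>r_j/4)\le Cq_j.$$
The final bound also holds for $j=0$, since $q_0\ge1$. So Lemma 3 applies to ladder $j$ with $v=Cq_j$.

The layers telescope to $\sum_jr_j\psi_{j,t}=[X-c_t]_{r_J}$. Since $\|c_t-m_t\|\le r_J/2$, the conditional mean of this vector differs from $m_t-c_t$ by at most
$$\int_{r_J/2}^\infty\mathbb P(\|X-m_t\|>r\mid\mathcal F)\,dr\le C\Big(\frac{s^4}{r_J^3}+\frac{u^p}{r_J^{p-1}}\Big)\le C\delta,$$
where the last step uses (3). Let $b_t=\mathbb E[\widehat m_t\mid\mathcal F]-m_t$. Since $\sum_jr_j\gamma_j=\delta$, Lemma 3 gives
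$$\|b_t\|_{L^2}\le C\delta.\tag{E.3}$$

The outputs of the layer ladders are independent given $\mathcal F$. By Lemma 3 and the choice of their sizes,
$$\mathbb E\,\mathbb V[\widehat m_t\mid\mathcal F]\le CT\sum_jr_j^2\gamma_j^2\le CT\delta^2.$$
As $G^2\le T\delta^2$, it follows that $\mathbb E\|\widehat m_t\|^2\le CT\delta^2$.

**Step 4: accuracy.** Put $e_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $E_t=\mathbb E[L(\theta_{t-1})-L(\theta^*)]$. Both $\theta_{t-1}$ and $\theta^*$ are $\mathcal F$-measurable. Nonexpansiveness of the projection gives
$$\mathbb E\langle m_t+b_t,\ \theta_{t-1}-\theta^*\rangle\le\frac{e_{t-1}-e_t}{2\eta_t}+C\eta_tT\delta^2.$$

In case (C), convexity and (E.3) yield
$$\frac1T\sum_{t=1}^TE_t\le\frac{\Delta^2}{2\eta_1T}+C\eta_1T\delta^2+C\Delta\delta\le C\Delta\delta=C\varepsilon.$$

In case (SC), use strong convexity together with $|\langle b_t,x\rangle|\le\lambda\|x\|^2/4+\|b_t\|^2/\lambda$. This gives
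$$E_t\le\frac\lambda8\big((t-1)e_{t-1}-(t+1)e_t\big)+\frac{CT\delta^2}{\lambda(t+1)}+\frac{C\delta^2}\lambda.$$
As in [18], multiply by $t$ and sum. The first term telescopes to a nonpositive number, so $\sum_ttE_t\le CT^2\delta^2/\lambda=CT^2\varepsilon$.

In both cases Jensen's inequality bounds the excess loss of $\hat\theta$ by $C\varepsilon$.

**Step 5: payment for the layers.** By (2), ladder $j$ pays at most
$$Ch(\nu)\frac{q_j+\gamma_j}{\gamma_j^3}\le Ch(\nu)\frac{A_j}{w_j^3}.$$
The sum over $j$ is $Ch(\nu)\big(\sum_jA_j^{1/4}\big)^4$, where
$$A_j=\frac{s^4}{r_j\delta^3}+\frac{u^pr_j^{3-p}}{\delta^3}+\frac{r_j^2}{\delta^2}.$$
Up to an absolute constant, we may bound the contributions of these three geometric sequences separately.

The first sequence decreases and contributes $C(s/\delta)^3$.

The third increases and contributes $C(r_J/\delta)^2$. Since $\bar r\ge s$, we have $r_J\le2\bar r$, and so
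$$(r_J/\delta)^2\le C\big((G/\delta)^2+(s/\delta)^{8/3}+(u/\delta)^{2p/(p-1)}\big).$$
This is within (4). Indeed, $\delta\le s$, and $(G/\delta)^2$ is at most the first term of the bracket when $G\le s$ and at most the last term otherwise.

The contribution of the second sequence depends on $p$.

- For $p>3$ it decreases, and contributes $C_pu^ps^{3-p}/\delta^3\le C_p(s/\delta)^3$.
- For $p<3$ it increases, and contributes $C_pu^pr_J^{3-p}/\delta^3$. This is at most $C_p(r_J/\delta)^2$, because $u^p\le\delta r_J^{p-1}$ by (3).
- For $p=3$ it is constant, and contributes $(J+1)^4(u/\delta)^3$, where $J+1\le C\log(2+(G+\sigma)/\delta)$.

Adding the payment from Step 2 gives (4) and its variant for $p=3$. ∎
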